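# UNIFORM STRONG CONSISTENCY BEYOND STONE'S RATE IN REGRESSION WITH AUTOREGRESSIVE ERRORS AND IRREGULAR INNOVATIONS OF UNKNOWN LAW

Claude

*Autonomous unpublished manuscript*

Key Words: nonparametric regression; autoregressive errors; prewhitening; discrete noise; Hellinger modulus; minimax rates.

## ABSTRACT

A regression function of known Hölder smoothness $s\ge1$ is observed on a regular fixed design. The errors are a causal autoregression of given order, with unknown coefficients and i.i.d. innovations of unknown law and finite variance. An estimator with no bandwidth is constructed. Up to an additive constant, it converges uniformly and almost surely at least at Stone's rate $(\ln n/n)^{s/(2s+1)}$, and strictly faster whenever the innovations have infinite Fisher information.

Up to that constant, it attains the minimax rate of a statistician who knows both the coefficients and the innovation law in four cases: finite Fisher information, a log-concave density, a localized singularity of power type, and an atom together with an absolutely continuous part. Any atom gives the rate $(\ln n/n)^s$, within a logarithmic factor of the rate without noise. The additive constant is estimated at rate $n^{-1/2}$ in probability.

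## 1. INTRODUCTION AND DEFINITIONS

Suppose that one observes

$$Y_{t,n}=m(x_{t,n})+\varepsilon_{t,n},\qquad 1\le t\le n, \tag{1.1}$$

where $\int_0^{x_{t,n}}f=(t-1)/(n-1)$ for a density $f$ on $[0,1]$. Each row of errors is distributed as $n$ consecutive terms of the stationary process

$$\varepsilon_t=\rho_1\varepsilon_{t-1}+\dots+\rho_d\varepsilon_{t-d}+e_t, \tag{1.2}$$

whose innovations $e_t$ are independent with common law $\mu$. Both $\rho=(\rho_1,\dots,\rho_d)$ and $\mu$ are unknown, and some of the $\rho_i$ may vanish. Different rows may depend on each other in any way. The index $n$ is dropped from now on.

For $s\ge1$ and $q=\lceil s\rceil-1$, let $\|g\|_s$ be the largest of $\|g\|_\infty,\dots,\|g^{(q)}\|_\infty$ and the $(s-q)$-Hölder constant of $g^{(q)}$ on $[0,1]$. Write $\operatorname{osc}g=\sup g-\inf g$.

Francisco-Fernández, Vilar-Fernández and Vilar-Fernández (1) studied the local polynomial estimator under mixing errors and, for $d=1$, the prewhitened version introduced in (2). With the best bandwidth, both of their uniform almost sure bounds become

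$$r_n=(\ln n/n)^{s/(2s+1)}, \tag{1.3}$$

the optimal rate of Stone (3) for independent normal errors. Prewhitening had performed better in simulations, but it brought no gain in these bounds. This leaves two questions. What is the best uniform rate in model (1.1)–(1.2)? Can it be reached without knowing the error process?

The answers depend on $\mu$. Let $\mu_v$ be the law of $e_1+v$, and put

$$H^2(v)=\int\big(\sqrt{d\mu_v}-\sqrt{d\mu}\big)^2,\qquad \omega(\delta)=\sup_{|v|\le\delta}H(v), \tag{1.4}$$

$$\delta_n=\inf\{\delta>0:\ n\,\delta^{1/s}\omega^2(\delta)\ge\ln n\}. \tag{1.5}$$

If $\mu$ has an absolutely continuous part, $\delta_n$ is a minimax lower bound even when $\rho$ and $\mu$ are known. The main result is that one estimator, which uses neither, attains $\delta_n$ up to an additive constant for four large classes of laws.

For example, let the errors be AR(1) with a Laplace marginal law. When $\rho=0$, the best rate is $r_n$. When $\rho\ne0$, the identity

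$$\frac{1+\rho^2\xi^2}{1+\xi^2}=\rho^2+\frac{1-\rho^2}{1+\xi^2}$$

for the characteristic function of the innovations shows that they have an atom. The whole curve can then be estimated uniformly at rate $n^{-1/2}$, and its increments at rate $(\ln n/n)^s$. The marginal law is the same in both cases, so the gain comes entirely from the dependence.

The estimator is the smoothest curve whose prewhitened residuals pass a family of homogeneity checks. A *candidate* is a pair $(g,b)$ with $\|g\|_s<\infty$ and $b\in[-2^d,2^d]^d$. Its residuals are

$$\hat e_t=Y_t-g(x_t)-\sum_{i=1}^d b_i\{Y_{t-i}-g(x_{t-i})\},\qquad d<t\le n. \tag{1.6}$$

A *cell* is a nonempty set

$$B=\{t\in T:\ (Y_{t-1},\dots,Y_{t-d})\in Q\},$$

where $T\subset\{d+1,\dots,n\}$ is an interval of integers and $Q$ is a closed axis-parallel box with vertices in $n^{-1}\mathbb Z^d\cap[-n,n]^d$.

Fix a $C^\infty$ density $K$ supported in $[-1,1]$, with $K(0)>0$, and write $K_r=r^{-1}K(\cdot/r)$. A *test* is a function $\psi=\chi*K_r$, where $r=2^{-k_0}$ and $\chi$ is a step function vanishing outside finitely many adjacent intervals, the first of which starts at $0$. The $i$th step has length $N_i2^{-k_i}$ and height $M_i2^{-l_i}\in[-1,1]$. All these parameters are integers, with $k_0\ge0$, $N_i\ge1$ and $l_0=0$. The *complexity* of the test is

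$$\ell(\psi)=k_0+\sum_{i\ge1}\big\{1+\ln N_i+\ln(1+|M_i|)+|k_i-k_{i-1}|+|l_i-l_{i-1}|\big\}, \tag{1.7}$$

minimized over its representations. Only changes of scale are charged, so a test with about $\ln n$ steps can have complexity of order $\ln n$. This is what avoids logarithmic losses in the rates.

For a cell $B$, a test $\psi$ and a real number $a$, let $A_B$ and $S_B$ be the averages over $t\in B$ of $\psi(\hat e_t-a)$ and $\psi^2(\hat e_t-a)$. Set

$$\Lambda=10(d+1)\{\ell(\psi)+\ln n\},\qquad \tau_B=4\sqrt{S_B\Lambda/|B|}+24\Lambda/|B|.$$

The candidate is *accepted* if

$$|A_B-A_{B'}|\le\tau_B+\tau_{B'}\quad\text{for all cells }B,B',\text{ all tests }\psi\text{ and all }|a|\le n. \tag{1.8}$$

Let $(\hat g,\hat\rho)$ minimize $\|g\|_s$ among accepted candidates, and let it be zero if there are none. The constraints are closed, so the minimum is attained by the Arzelà–Ascoli theorem. The bounds below hold for all minimizers at once. The minimum norm prewhitened (MNP) estimator is

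$$\hat m_n(x)=\hat g(x)+\frac1n\sum_{t=1}^n\{Y_t-\hat g(x_t)\}. \tag{1.9}$$

It requires $s$ and $d$ but no bandwidth. No claim is made about the cost of computing it.

Several lines of earlier work should be mentioned. Uniform bounds of the same form as those in (1) were obtained by Hansen (4) and, for fixed designs with heterogeneous errors, by Matsuoka and Torrent (5). Tran et al. (6) allowed discrete innovations. These papers concern linear smoothers, whose mean squared error depends on the noise only through its covariances.

Faster rates for irregular densities are classical in parametric models (7), and the Hellinger modulus is a standard benchmark (8). For nonparametric regression with independent one-sided errors, such rates were obtained by Hall and Van Keilegom (9), by Jirak, Meister and Reiß (10), who adapt to the smoothness and to the tail index, and in the uniform norm by Drees, Neumeyer and Selk (11). There the irregularity is known to lie at an end of the support. Baraud, Birgé and Sart (12) treat regression with independent errors of unknown density, with risk measured by an averaged Hellinger distance.

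For a single location parameter and independent data, adaptation to unknown symmetric irregular laws, up to logarithmic factors, is due to Kao, Xu and Zhang (13) and to Compton and Valiant (14). The latter compare interval counts with the Hellinger modulus and show that some shape restriction is needed. Their work is the closest in spirit to this one. Fast estimation of the filter itself is known for bounded or positive innovations (15), for innovations with an atom (16) and for discrete innovations (17).

The construction borrows three ideas: choosing the smoothest curve in a region defined by residual checks (18), estimating by independence of residuals and regressors (19), and weighting by description length (20). What appears to be new is the attainment of the exact known-law rate in the uniform norm when the type and position of the irregularity are unknown and the irregularity is hidden by an unknown filter.

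Section 2 gives the upper bounds, Section 3 the lower bounds, and Section 4 the proofs.

## 2. UNIFORM STRONG CONSISTENCY OF THE MNP ESTIMATOR

Let $I(\mu)=\int p'^2/p$ if $\mu$ has an absolutely continuous density $p$, and $I(\mu)=\infty$ otherwise. The following assumptions will be used.

**A.1.** The design density $f$ is bounded above and below by positive constants.

**A.2.** $\|m\|_s\le L$, where $s\ge1$ and $L>0$.

**A.3.** The polynomial $1-\sum\rho_iz^i$ has no zero in $|z|\le1$, and $\mu$ has mean zero and variance $\sigma_e^2\in(0,\infty)$.

**A.4.** The law $\mu$ is of at least one of the following types.

(i) $I(\mu)<\infty$.

(ii) $\mu$ has a log-concave density.

(iii) $\mu$ has a *localized singularity of order* $\gamma\in(0,2)$. This means that there are $c,C>0$ and intervals $I_\delta$ in a fixed bounded set such that, for all small $\delta>0$,

$$\omega^2(\delta)\le C\delta^\gamma,\qquad \big(\sqrt{\mu(I_\delta)}-\sqrt{\mu_\delta(I_\delta)}\big)^2\ge c\,\delta^\gamma. \tag{2.1}$$

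(iv) $\mu$ has an atom.

No mixing condition is imposed. Type (iii) describes the usual jumps, poles and cusps of power type; see (7), Chapters V and VI. After centering, it includes the uniform and exponential laws, with $\gamma=1$, and the gamma and Weibull laws of shape $\gamma<2$. Type (iv) includes all discrete laws. The estimator is not told which type applies.

Below, $c$ and $C$ denote positive constants that may depend on $f,s,L,d,K,\rho$ and $\mu$. They do not depend on $n$ or $m$, and all probability bounds are uniform over A.2.

**PROPOSITION 1.** *Under A.1–A.3, the pair $(m,\rho)$ is accepted with probability $1-O(n^{-2})$.*

To study other candidates, put $V_t=(\varepsilon_{t-1},\dots,\varepsilon_{t-d})$. Its covariance matrix is nonsingular, so its support contains affinely independent points $v_0,\dots,v_d$. For a candidate with $\|g\|_s\le L$, write

$$u=m-g,\qquad \theta=\rho-b,\qquad \beta=1-\sum b_i,\qquad W(x,i)=\theta\cdot v_i+\beta u(x).$$

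Its error is measured by

$$\delta(g,b)=\max W-\min W=\max_{i,j}\theta\cdot(v_i-v_j)+|\beta|\operatorname{osc}u,$$

which is at most a constant $\delta_0$. Affine independence gives $|\theta|\le C\delta(g,b)$. Moreover, either $|\beta|\ge(1-\sum\rho_i)/2>0$, or else $|\theta|\ge c$ while $\operatorname{osc}u\le4L$. In both cases

$$\operatorname{osc}(m-g)+|\rho-b|\le C\,\delta(g,b). \tag{2.2}$$

For a bounded function $\zeta$, write $\bar\zeta(w)=E\zeta(e_1+w)$. Given $\delta,\kappa,\varphi>0$, say that $\psi:\mathbb R\to[-1,1]$ *separates* $(\delta,\kappa,\varphi)$ if there is $\sigma\ge\varphi$ such that, whenever $|w|\le\kappa\delta$ and $|w'-\delta|\le\kappa\delta$,

$$\bar\psi(w')-\bar\psi(w)\ge\varphi\sigma,\qquad \overline{\psi^2}(w)\le\sigma^2,\qquad \overline{\psi^2}(w')\le\sigma^2. \tag{2.3}$$

It separates *smoothly* if, in addition, $\psi\in C^1$, $|\kappa\delta\psi'|\le1$, and the last two inequalities also hold with $\kappa\delta\psi'$ in place of $\psi$.

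The next result bounds the error of an accepted candidate through the best test for the unknown law.

**PROPOSITION 2.** *Assume A.1–A.3 and fix $\kappa\in(0,1/4]$. There is a constant $C_\kappa$ such that the following holds with probability $1-O(n^{-2})$. Let $(g,b)$ be any accepted candidate with $\|g\|_s\le L$ and $\delta=\delta(g,b)>0$. If $\psi$ is a test, $|a_0|\le n/2$, and $\psi(\cdot-a_0)$ smoothly separates $(\delta,\kappa,\varphi)$, then*

$$n\,\delta^{1/s}\varphi^2\le C_\kappa\{\ell(\psi)+\ln n\}. \tag{2.4}$$

It remains to find good tests of low complexity.

**PROPOSITION 3.** *Assume A.3.*

*(a) There are $\kappa\in(0,1/4]$, $c>0$ and a translate of a test that smoothly separates $(\delta,\kappa,c\delta)$ for all $0<\delta\le\delta_0$.*

*(b) If $I(\mu)=\infty$, then for every $M>0$ some translate of a test smoothly separates $(\delta,1/4,M\delta)$ for all small $\delta$.*

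*(c) Under A.4 there are $\kappa\in(0,1/4]$ and $c,C>0$ with the following property. For every small $\delta$, some translate $\psi(\cdot-a_0)$ of a test smoothly separates $(\delta,\kappa,c\,\omega(\delta))$, and $\ell(\psi)+|a_0|\le C\ln(1/\delta)$.*

Put $\mathcal E_n=\operatorname{osc}(\hat m_n-m)+|\hat\rho-\rho|$. The first theorem needs no shape condition on $\mu$.

**THEOREM 1.** *Under A.1–A.3, $P(\mathcal E_n>Cr_n)=O(n^{-2})$ for some $C$. If $I(\mu)=\infty$, this holds for every $C>0$, so that $\mathcal E_n=o(r_n)$ almost surely.*

The second theorem is the main result.

**THEOREM 2.** *Under A.1–A.4 there is a constant $C$ such that*

$$\sup_{\|m\|_s\le L}P(\mathcal E_n>C\delta_n)=O(n^{-2}). \tag{2.5}$$

Let $\bar\varepsilon_n$ be the average of the $n$ errors.

**COROLLARY 1.** *Under A.1–A.4, almost surely,*

$$\sup_{x\in[0,1]}|\hat m_n(x)-m(x)-\bar\varepsilon_n|=O(\delta_n),$$

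$$\sup_{x\in[0,1]}|\hat m_n^{(j)}(x)-m^{(j)}(x)|=O(\delta_n^{1-j/s}),\qquad 1\le j<s.$$

*If all rows are initial segments of one sequence, then $\|\hat m_n-m\|_\infty=O(\delta_n+\sqrt{\ln\ln n/n})$ almost surely.*

Some orders of magnitude are listed below.

| Innovations | $\omega^2(\delta)$ | $\delta_n$ |
|---|---|---|
| Finite Fisher information | $\delta^2$ | $(\ln n/n)^{s/(2s+1)}$ |
| Triangular; gamma of shape 2 | $\delta^2\ln(1/\delta)$ | $n^{-s/(2s+1)}$ |
| Localized singularity of order $\gamma$ | $\delta^\gamma$ | $(\ln n/n)^{s/(\gamma s+1)}$ |
| With an atom | $1$ | $(\ln n/n)^s$ |

**COROLLARY 2.** *Assume A.1–A.3. Suppose that $\mu$ has an atom, or a localized singularity of order $\gamma$ with $s(2-\gamma)>1$. Then $\sqrt n(\hat m_n-m)$ converges in law in $C[0,1]$ to a constant function, whose value is normal with mean zero and variance $\sigma_e^2/(1-\sum\rho_i)^2$.*

For instance, with $s=2$ and uniform innovations, the bound $(\ln n/n)^{2/5}$ of (1) is replaced by a uniform error of order $n^{-1/2}$ in probability.

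If a bound $L$ is known, $s$ need not be. Take an accepted candidate with $\|g\|_{s'}\le L$ for the largest possible $s'\ge1$. If the supremum of these $s'$ is not attained, take a uniform limit point of such candidates as $s'$ increases to it. The norms increase with $s'$ and their balls are compact. Hence, whenever $(m,\rho)$ is accepted, this gives an accepted candidate with $\|g\|_s\le L$. That is the only property used in the proofs.

## 3. OPTIMALITY OF THE RATES

In the next theorem the estimator may depend on $f,s,L,\rho$ and $\mu$.

**THEOREM 3.** *Assume A.1–A.3, and suppose that $\mu$ has a nonzero absolutely continuous part. There is $c>0$ such that*

$$\inf_{\tilde m}\ \sup_{\|m\|_s\le L}P\{\operatorname{osc}(\tilde m-m)\ge c\,\delta_n\}\longrightarrow1. \tag{3.1}$$

*The same holds for the uniform error in estimating $m^{(j)}$, $1\le j<s$, with $\delta_n^{1-j/s}$ in place of $\delta_n$. Without the assumption of an absolutely continuous part, these minimax probabilities are at least $1/2$ when $\delta_n$ is replaced by $n^{-s}$.*

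Thus the rate for $\operatorname{osc}(\hat m_n-m)$ in Theorem 2 is exact for types (i)–(iii), and for type (iv) when there is an absolutely continuous part. For the remaining laws with an atom, a gap of $(\ln n)^s$ is left. Theorems 1 and 3 also determine when the rate in (1) can be improved.

**COROLLARY 3.** *Under A.1–A.3, there is an estimator with $\|\tilde m-m\|_\infty=o_P(r_n)$ uniformly over $\|m\|_s\le L$ if and only if $I(\mu)=\infty$. In that case $\hat m_n$ is such an estimator.*

The last result shows that a term of order $n^{-1/2}$ is unavoidable when $\mu$ is unknown, and that A.4 cannot simply be removed.

**THEOREM 4.** *Assume A.1 and A.2.*

*(a) For $(\rho,\mu)$ satisfying A.3, there are $c>0$ and laws $\mu^{(n)}$, obtained by reweighting $\mu$ with a factor $1+O(n^{-1/2})$ and recentering, such that for large $n$*

$$\inf_{\tilde m}\ \max_{\nu\in\{\mu,\mu^{(n)}\}}\ \sup_{\|m\|_s\le L}P_\nu\{\|\tilde m-m\|_\infty\ge cn^{-1/2}\}\ge1/3.$$

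*(b) Let $s>4$ and $\rho=0$. There is $\eta>0$ such that, for every sequence of estimators, some symmetric law with a bounded, compactly supported density and $\omega^2(\delta)\asymp\delta^{1/4}$ satisfies*

$$\limsup_n\ \sup_{\|m\|_s\le L}P\{\operatorname{osc}(\tilde m_n-m)\ge n^\eta\delta_n\}\ge1/2.$$

## 4. PROOFS

Throughout, $n$ is large and $\mathcal F_t=\sigma(e_i:i\le t)$. Each probability bound concerns a single row, which may be taken to be the process (1.2). We use the Landau–Kolmogorov inequality in the following form: if $\|u\|_s\le2L$, then

$$\operatorname{Lip}(u)\le C(\operatorname{osc}u)^{1-1/s},\qquad \|u^{(j)}\|_\infty\le C(\operatorname{osc}u)^{1-j/s},\quad 1\le j<s. \tag{4.1}$$

### PROOF OF PROPOSITION 1.

Two lemmas are needed. The first is a standard martingale bound.

**LEMMA 1.** *Let $X_1,\dots,X_n$ be adapted, with $|X_t|\le1$, and put $U=\sum E(X_t^2|\mathcal F_{t-1})$. For $y\ge1$,*

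$$P\Big\{\Big|\sum_t\big(X_t-E(X_t|\mathcal F_{t-1})\big)\Big|>3(\sqrt{Uy}+y)\Big\}\le2(n+1)e^{-y}.$$

*Proof.* Call the centered sum $Z$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $E\exp(\pm\eta Z-\eta^2U)\le1$ for $0<\eta\le1$. Hence, outside an event of the stated probability, $|Z|\le\eta U+y/\eta$ for all $\eta=2^{-i}$, $0\le i\le n$. Take $\eta=1$ if $U\le y$. Otherwise take the largest such $\eta$ not exceeding $\sqrt{y/U}$. ∎

For a test $\psi$, let $D=\max(1,\|\psi'\|_\infty)$.

**LEMMA 2.** *With probability $1-O(n^{-2})$, the following holds for all cells $B$, all tests $\psi$, all $\theta\in[-2^{d+1},2^{d+1}]^d$, all $|z|\le2n$ and all $\zeta\in\{\psi,\psi^2,\psi'/D,\psi\psi'/D\}$. With $w_t=\theta\cdot V_t+z$,*

$$\Big|\sum_{t\in B}\{\zeta(e_t+w_t)-\bar\zeta(w_t)\}\Big|\le4\Big(\Lambda\sum_{t\in B}\overline{\zeta^2}(w_t)\Big)^{1/2}+4\Lambda. \tag{4.2}$$

*Proof.* In the sum of $e^{-3\ell}$ over all representations (1.7), each step contributes the factor

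$$e^{-3}\sum_{N\ge1}N^{-3}\sum_{M\in\mathbb Z}(1+|M|)^{-3}\Big(\sum_{k\in\mathbb Z}e^{-3|k|}\Big)^2<\frac19 .$$

Summing over $k_0$ and over the number of steps gives $\sum_\psi e^{-3\ell(\psi)}\le1$.

Fix $\psi$, and restrict $(\theta,z)$ to a grid of mesh $n^{-3}e^{-2\ell}$. There are at most $Cn^{3d+4}e^{2(d+1)\ell}$ grid points and $Cn^{4d+2}$ pairs $(T,Q)$. Both $w_t$ and $1\{t\in B\}$ are $\mathcal F_{t-1}$-measurable, so Lemma 1 applies with $y=\Lambda$. The total failure probability is at most

$$C\sum_\psi n^{7d+7}e^{2(d+1)\ell(\psi)}e^{-\Lambda}=O(n^{-2}).$$

The functions $\zeta$ and $\zeta^2$ have Lipschitz constants at most $Ce^{2\ell}$, and $|V_t|\le Cn$ on every cell. Moving $(\theta,z)$ to the nearest grid point therefore changes each sum in (4.2) by at most $1$. Since $\Lambda\ge20$, replacing the constant $3$ by $4$ absorbs these changes. ∎

By A.3, $|\rho_i|\le2^d$, so $(m,\rho)$ is a candidate. Its residuals are the $e_t$. Put $v=\overline{\psi^2}(-a)$ and $y=\Lambda/|B|$. By (4.2) with $\theta=0$, both $|A_B-\bar\psi(-a)|$ and $|S_B-v|$ are at most $4\sqrt{vy}+4y$.

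The second bound gives $(\sqrt v-2\sqrt y)^2\le S_B+8y$, hence $\sqrt v\le\sqrt{S_B}+5\sqrt y$. The first then gives $|A_B-\bar\psi(-a)|\le\tau_B$. As this holds for every cell, (1.8) follows. ∎

### PROOF OF PROPOSITION 2.

We first show that the required cells are well populated.

**LEMMA 3.** *Let $v$ be in the support of $V_t$, and let $\eta>0$. There are $c,C>0$ such that, for every interval $T$ of $N$ integers,*

$$P\big(\#\{t\in T:|V_t-v|<\eta\}<cN\big)\le Ce^{-cN}.$$

*Proof.* Take $T=\{1,\dots,N\}$. Let $\Gamma$ be the companion matrix of (1.2), and choose $\lambda\in(0,1)$ with $\|\Gamma^j\|\le C\lambda^{2j}$. Then $|V_t|\le C\sum_{j\ge0}\lambda^{2j}|e_{t-1-j}|$.

Let $J_i$ be the number of $j\ge0$ with $|e_i|>R\lambda^{-j}$. The $J_i$ are i.i.d. and have exponential tails by Chebyshev's inequality. Their mean is below $1/8$ for large $R$. If $t$ lies in none of the intervals $[i+1,i+J_i]$, then $|V_t|\le R'$ for a constant $R'$.

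Except with exponentially small probability, no such interval with $i<-N$ reaches $T$, and $\sum_{i=-N}^{N-1}J_i\le N/2$. In that case $|V_t|\le R'$ for at least $N/2$ indices in $T$.

Write $V_{t+k}=\Gamma^kV_t+G_{t,k}$, where $G_{t,k}$ depends only on $e_t,\dots,e_{t+k-1}$. As $k\to\infty$, $G_{t,k}$ converges in law to $V_t$. Fix $k$ so that $\|\Gamma^k\|R'<\eta/2$ and $\pi=P(|G_{t,k}-v|<\eta/2)>0$. The event

$$\{|V_t|\le R',\ |G_{t,k}-v|<\eta/2\}$$

implies $|V_{t+k}-v|<\eta$. Given $\mathcal F_{t-1}$, it has probability $\pi1\{|V_t|\le R'\}$. Azuma's inequality, applied to the indices $t\le N-k$ in each residue class modulo $k$, completes the proof. ∎

Let $\eta>0$ be a small constant depending on $\kappa$. By Lemma 3, with probability $1-O(n^{-2})$, every interval $T\subset\{d+1,\dots,n\}$ of length at least $C\ln n$ contains, for each $i$, at least $c|T|$ indices with $|V_t-v_i|<\eta$. We work on this event and on that of Lemma 2. The rest of the argument is deterministic, and constants may now depend on $\kappa$.

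Since $\varphi^2\le\varphi\sigma\le2$, we may assume that $n\delta^{1/s}$ exceeds a large multiple of $\ln n$. The residuals are

$$\hat e_t=e_t+\theta\cdot V_t+z_t,\qquad z_t=u(x_t)-\sum_ib_iu(x_{t-i}).$$

By (2.2) and (4.1), $|\theta|\le C\delta$ and $\operatorname{Lip}(u)\le C\delta^{1-1/s}$.

*Choice of two cells.* Let $W$ attain its minimum $W^-$ at $(x^-,i^-)$ and its maximum $W^+=W^-+\delta$ at $(x^+,i^+)$. Put $h=\eta'\delta^{1/s}$, with $\eta'$ small compared with $\eta$, and let

$$T^\pm=\{t>d:\ |x_t-x^\pm|\le h\}.$$

By A.1, $|T^\pm|\ge cnh$, and $|x_{t-i}-x^\pm|\le2h$ for $t\in T^\pm$ and $0\le i\le d$. Since $\delta\le\delta_0$, we can choose $\eta'$ so that $|m(x_{t-i})-m(x^\pm)|\le\eta$ for these indices.

Choose grid boxes $Q^\pm$ lying between the cubes of half-sides $2\eta$ and $3\eta$ centered at $v_{i^\pm}+m(x^\pm)(1,\dots,1)$. Let $B^\pm$ be the cells given by $(T^\pm,Q^\pm)$. They contain every $t\in T^\pm$ with $|V_t-v_{i^\pm}|<\eta$, so

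$$|B^\pm|\ge c\,n\delta^{1/s}. \tag{4.3}$$

On $B^\pm$ we have $|V_t-v_{i^\pm}|\le4\eta\sqrt d$. Also $h\operatorname{Lip}(u)\le C\eta'\delta$. For sufficiently small $\eta$ and $\eta'$, it follows that

$$\max_{t\in B^\pm}|\theta\cdot(V_t-v_{i^\pm})|\le\frac{\kappa\delta}2,\qquad \max_{t\in T^\pm}|z_t-\beta u(x^\pm)|\le\frac{\kappa\delta}2,\qquad \sum_{t,t+1\in T^\pm}|z_{t+1}-z_t|\le\kappa\delta. \tag{4.4}$$

*Summation by parts.* Put $a=a_0+W^-$, so that $|a|\le n$. Let $B$ be either cell, with time interval $T=\{t_0,\dots,t_1\}$, and define

$$Z_t^\zeta(z)=\sum_{i\in B,\ i\le t}\big\{\zeta(e_i+\theta\cdot V_i+z-a)-\bar\zeta(\theta\cdot V_i+z-a)\big\}.$$

For $\zeta=\psi$ or $\zeta=\psi^2$,

$$\sum_{t\in B}\big\{\zeta(\hat e_t-a)-\bar\zeta(\theta\cdot V_t+z_t-a)\big\}=Z^\zeta_{t_1}(z_{t_1})-\sum_{t=t_0}^{t_1-1}\int_{z_t}^{z_{t+1}}Z_t^{\zeta'}(z)\,dz. \tag{4.5}$$

By (4.4), for every $i\in B$ and every $z$ occurring here, $\theta\cdot V_i+z-W^-$ is within $\kappa\delta$ of $0$ if $B=B^-$, and within $\kappa\delta$ of $\delta$ if $B=B^+$. The second moment bounds in the definition of smooth separation therefore apply.

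Each nonempty set $\{i\in B:i\le t\}$ is a cell, and $\kappa\delta D\le\max(1,\delta_0)$. Lemma 2 thus gives

$$|Z_t^\zeta(z)|+\kappa\delta\,|Z_t^{\zeta'}(z)|\le C\big(\sigma\sqrt{|B|\Lambda}+\Lambda\big).$$

By the last part of (4.4), a bound of the same form holds for (4.5).

*Conclusion.* Let $y=\Lambda/\min(|B^-|,|B^+|)$. Taking $\zeta=\psi$ and using (2.3),

$$A_{B^+}-A_{B^-}\ge\varphi\sigma-C(\sigma\sqrt y+y).$$

Taking $\zeta=\psi^2$ gives $S_{B^\pm}\le C(\sigma^2+y)$, so $\tau_{B^\pm}\le C(\sigma\sqrt y+y)$. Acceptance now implies $\varphi\sigma\le C(\sigma\sqrt y+y)$. Since $\sigma\ge\varphi$, we obtain $\varphi^2\le Cy$. Together with (4.3), this is (2.4). ∎

### PROOF OF PROPOSITION 3.

Every compactly supported $C^1$ function with values in $[-1,1]$ is a limit in $C^1$ of translates of tests. To see this, first convolve it with $K_r$ for a small $r$. Then, keeping $r$ fixed, approximate the function uniformly by step functions.

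(a) Take such a function $\psi_0$ with $\psi_0'(0)>0$. As $R\to\infty$, $E\psi_0'((e_1+w)/R)\to\psi_0'(0)$ uniformly for $|w|\le2\delta_0$. Approximating $\psi_0(\cdot/R)$ for a large $R$ gives a translate $\psi$ of a test with $\bar\psi'\ge c$ on that range. Choose $\sigma=1$ and $\kappa\le1/4$ with $\kappa\delta_0\|\psi'\|_\infty\le1$, and reduce $c$ if necessary. This proves (a).

Since $|\bar\psi(\delta)-\bar\psi(0)|\le2H(\delta)$ and $H^2\le2$, we also obtain

$$H(\delta)\ge c\,\delta\quad(0<\delta\le\delta_0),\qquad \big(\ln n/(2n)\big)^s\le\delta_n\le Cr_n. \tag{4.6}$$

(b) By Theorem 4.2 in Chapter 4 of (21), $I(\mu)$ is the supremum of $\{E\psi'(e_1)\}^2/E\psi^2(e_1)$ over compactly supported $C^1$ functions with $E\psi^2(e_1)>0$. Hence some translate of a test satisfies

$$\bar\psi'(0)>4M\sigma,\qquad\text{where }\sigma=2\,\overline{\psi^2}(0)^{1/2}>0.$$

For small $\delta$, continuity shows that the difference in (2.3) is at least $\delta\bar\psi'(0)/4\ge M\delta\sigma$. The other requirements also hold for small $\delta$.

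(c) For type (i), $H(v)\le|v|\sqrt{I(\mu)}/2$, so (a) applies. For the other types we make two reductions.

*First reduction: a separating step function suffices.* Suppose that $\chi$ separates $(\delta,\kappa,\varphi)$. Choose $r=2^{-k_0}\in(\kappa\delta/4,\kappa\delta/2]$, and put $\psi=\chi*K_r$ and $\kappa'=\kappa/(4\|K'\|_1)\le\kappa/4$.

The function $\psi$ is an average of translates of $\chi$ by at most $r$, and $|\kappa'\delta\psi'|$ is bounded by an average of such translates of $|\chi|$. By Jensen's inequality, $\psi$ smoothly separates $(\delta,\kappa',\varphi)$. Also $k_0=O(\ln(1/\delta))$.

*Second reduction: it suffices to compare the shifts $0$ and $\delta$.* Let $|\chi|\le1$ and $\sigma_0^2=\max\{\overline{\chi^2}(0),\overline{\chi^2}(\delta)\}$. Suppose that

$$|\bar\chi(\delta)-\bar\chi(0)|\ge\varphi_0\sigma_0,\qquad \sigma_0\ge\varphi_0,\qquad \omega(\kappa\delta)\le\varphi_0/12. \tag{4.7}$$

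Write $N(w)=\overline{\chi^2}(w)^{1/2}$. The triangle and Cauchy–Schwarz inequalities give

$$|N(w)-N(w')|\le H(w-w'),\qquad |\bar\chi(w)-\bar\chi(w')|\le H(w-w')\{N(w)+N(w')\}.$$

Within $\kappa\delta$ of $0$ or of $\delta$, therefore, $N\le2\sigma_0$ and $\bar\chi$ moves by at most $\varphi_0\sigma_0/4$. So $\chi$ or $-\chi$ separates $(\delta,\kappa,\varphi_0/4)$, with $\sigma=2\sigma_0$.

*Type (iv).* Let $\mu\{a\}=\pi>0$. Let $\chi$ be the indicator of the interval centered at $a$ whose length is the power of two in $[\delta/2,\delta)$. With $\kappa=1/8$ and $w,w'$ as in (2.3),

$$\bar\chi(w)\ge\pi,\qquad \bar\chi(w')\le\mu[a-2\delta,a-\delta/4]\longrightarrow0 .$$

Thus $-\chi$ separates $(\delta,1/8,\pi/2)$ with $\sigma=1$ for small $\delta$. This suffices because $\omega\le\sqrt2$.

*Type (iii).* Every half-open interval of length $v$ has $\mu$-measure at most $H(v)\le Cv^{\gamma/2}$, since that measure is bounded by the total variation distance between $\mu$ and $\mu_v$.

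Enlarge $I_\delta$ by at most $\delta^3$ so that its length is a multiple of a power of two comparable to $\delta^3$. The square roots in (2.1) change by $O(\delta^{3\gamma/4})=o(\delta^{\gamma/2})$. The indicator of the enlarged interval satisfies the first two conditions in (4.7) with $\varphi_0=c\delta^{\gamma/2}$. The third holds for a small fixed $\kappa$. The complexity is $O(\ln(1/\delta))$.

*Type (ii).* Let $p$ be the density, $F$ its distribution function and $p_\delta=p(\cdot-\delta)$. Marginals of log-concave functions are log-concave (22). Hence $1-H^2(v)/2=\int\sqrt{p\,p_v}$ is an even log-concave function of $v$, equal to $1$ at $0$. It follows that

$$\omega(\delta)=H(\delta),\qquad H^2(\kappa\delta)\le2\kappa H^2(\delta)\quad\text{if }H(\delta)\le1\text{ and }\kappa\le1. \tag{4.8}$$

On the interior of the support of $p$, the function $G=(1-\sqrt{p_\delta/p})_+$ is nonincreasing. The contribution of $\{p_\delta<p\}$ to $H^2(\delta)$ is $\int G^2p$. The reflection $y\mapsto\delta-y$ exchanges the roles of the two densities, so we may assume that $\int G^2p\ge H^2(\delta)/2$.

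Let $y_j=F^{-1}(2^{-j})$ and $J=\lceil3\log_2(1/\delta)\rceil$. By monotonicity,

$$\int G^2p\le2^{-J}+\sum_{j=1}^J2^{-j}G^2(y_j). \tag{4.9}$$

The function $p\circ F^{-1}$ is positive and concave on $(0,1)$, because its derivative is $(\ln p)'\circ F^{-1}$. Consequently $p$ varies by a factor of at most $4$ on $[y_{j+2},y_j]$ for each $j\ge1$. The lengths $\Delta_j=y_j-y_{j+1}$ therefore satisfy $1/2\le\Delta_j/\Delta_{j+1}\le8$.

Round $y_j$ down to a multiple $y_j^*$ of the power of two in $(\Delta_j/4,\Delta_j/2]$. The interval $[y^*_{j+1},y_j^*)$ lies to the left of $y_j$ and contains the left half of $[y_{j+1},y_j]$. Its measure is thus at least $2^{-j}/16$.

For $1\le j\le J$ with $G(y_j)\ge\delta^2$, let $\chi$ on this interval be the largest power of two not exceeding $G(y_j)$. Put $\chi=0$ elsewhere. Then $0\le\chi\le G$. By (4.9) and (4.6), for small $\delta$,

$$\int\chi^2p\ge\frac1{64}\Big(\int G^2p-2^{-J}-\delta^4\Big)\ge\frac{H^2(\delta)}{256}.$$

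Where $\chi>0$ we have $p-p_\delta\ge Gp\ge\chi p$. Hence $\sigma_0^2=\int\chi^2p$ and $\bar\chi(0)-\bar\chi(\delta)\ge\sigma_0^2$. By (4.8), conditions (4.7) hold with $\varphi_0=H(\delta)/16$ and a small fixed $\kappa$.

It remains to bound the complexity. There are $J$ steps. Each length is a bounded integer multiple of the finer of the two rounding units at its ends. Consecutive exponents $k_i$ differ by $O(1)$, and all of them are $O(J)$. The exponents $l_i$ can be taken monotone and $O(J)$, with $M_i\in\{0,1\}$. So (1.7) is $O(J)$, whichever end the steps are read from. Finally, log-concave densities have exponential tails, so the required translation is also $O(J)$. ∎

### PROOF OF THEOREMS 1 AND 2 AND OF COROLLARIES 1 AND 2.

By Proposition 1, with probability $1-O(n^{-2})$ the pair $(\hat g,\hat\rho)$ is accepted and $\|\hat g\|_s\le L$. Let $\delta=\delta(\hat g,\hat\rho)$. By (2.2), $\mathcal E_n\le C\delta$.

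Propositions 2 and 3(a) give $n\delta^{2+1/s}\le C\ln n$, that is, $\delta\le Cr_n$. In particular, $\delta$ is small. If $I(\mu)=\infty$, Proposition 3(b) gives $M^2n\delta^{2+1/s}\le2C_{1/4}\ln n$ for each fixed $M$ and all large $n$. This proves Theorem 1.

Now assume A.4. If $\delta\le2\delta_n$ there is nothing to prove. Otherwise $\ln(1/\delta)\le C\ln n$ by (4.6), and Propositions 2 and 3(c) give $n\delta^{1/s}\omega^2(\delta)\le C\ln n$. On the other hand, (1.5) and the monotonicity of $\omega$ give

$$n\delta^{1/s}\omega^2(\delta)\ge\big(\delta/(2\delta_n)\big)^{1/s}\ln n .$$

Hence $\delta\le C\delta_n$, which proves Theorem 2.

By (1.9), $\hat m_n-m$ has average $\bar\varepsilon_n$ over the design points. Therefore

$$\|\hat m_n-m-\bar\varepsilon_n\|_\infty\le\operatorname{osc}(\hat m_n-m). \tag{4.10}$$

The Borel–Cantelli lemma and (4.1) give the first two claims of Corollary 1. Summing (1.2) shows that $(1-\sum\rho_i)\sum_{t\le n}\varepsilon_t=\sum_{t\le n}e_t+o(\sqrt n)$ almost surely. The law of the iterated logarithm gives the last claim. In the cases of Corollary 2 we have $\delta_n=o(n^{-1/2})$, and the result follows from (4.10) and the central limit theorem. ∎

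### PROOF OF THEOREM 3 AND OF COROLLARY 3.

Let $K_0$ be a nonzero $C^\infty$ function supported in $(1/3,2/3)$. For a small $\kappa\le1/2$, put $h=(\kappa\delta_n)^{1/s}$ and $J=\lfloor1/h\rfloor$, and define

$$m_\xi(x)=c_1h^s\sum_{k=0}^{J-1}\xi_kK_0(x/h-k),\qquad \xi\in\{0,1\}^J.$$

For small $c_1$, these functions satisfy A.2. Two of them differ by at least $ch^s$ in oscillation, and their $j$th derivatives differ by at least $ch^{s-j}$ in the uniform norm. It suffices to show that, under the uniform prior, the probability of recovering $\xi$ tends to zero.

By (4.6), $nh\to\infty$ and $J\ge n^{1/(2s+2)}$. The data are equivalent to $(Y_1,\dots,Y_d)$ together with the variables $Y_t-\sum\rho_iY_{t-i}$, $t>d$. The first vector has a law free of $\xi$. The other variables are independent of it and of each other. Each $\xi_k$ shifts its own group of at most $Cnh$ of them, by amounts at most $h^s\le\delta_n/2$ if $c_1$ is small.

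Because $\mu$ has an absolutely continuous part, the affinity $1-H^2(v)/2$ is bounded away from zero for small $v$. It is therefore at least $\exp\{-CH^2(v)\}$. By (1.5), the affinity of the two possible laws of a group is at least

$$\exp\{-Cnh\,\omega^2(\delta_n/2)\}\ge n^{-C(2\kappa)^{1/s}},$$

with $C$ independent of $\kappa$. The Bayes error for one coordinate is at least a quarter of the squared affinity. By independence, the probability of recovering every coordinate is at most

$$\Big(1-\tfrac14n^{-2C(2\kappa)^{1/s}}\Big)^J,$$

which tends to zero for small $\kappa$.

For the last claim of the theorem, compare $m=0$ with a bump of height $cn^{-s}$ and width of order $1/n$, supported between two consecutive design points. The two data laws are identical.

If $I(\mu)<\infty$, then $\omega(\delta)\asymp\delta$ and $\delta_n\asymp r_n$, so (3.1) rules out the rate $o_P(r_n)$. If $I(\mu)=\infty$, that rate follows from Theorem 1, (4.10) and $\bar\varepsilon_n=O_P(n^{-1/2})$. This proves Corollary 3. ∎

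### PROOF OF THEOREM 4.

(a) Let $\zeta(y)=\operatorname{sign}y-E\operatorname{sign}e_1$, and let $\varepsilon'_t$ solve (1.2) with innovations of law $(1+\kappa\zeta/\sqrt n)\mu$. Since $E\{e_1\zeta(e_1)\}=E|e_1|>0$, this process has mean $c_n\asymp n^{-1/2}$. Let $\mu^{(n)}$ be the centered version of its innovation law.

The squared Hellinger distance between $\mu$ and the reweighted law is at most $C\kappa^2/n$. For small $\kappa$, the two innovation sequences can therefore be coupled to agree on $[-n,n]$ with probability at least $0.9$. On that event, $\sum_{t=1}^n|\varepsilon_t-\varepsilon_t'|$ is bounded by a variable with exponentially small mean.

Add to both sequences the random function

$$m_*(x)=cn^{-s}\sum_tU_tK(Cn(x-x_t)),$$

where the $U_t$ are uniform on $[0,1]$ and independent of each other and of the errors. Choose the constants so that the bumps are disjoint and $\|m_*\|_s\le L/2$. The two data laws are then within $0.1+o(1)$ in total variation.

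They correspond to the regression function $m_*$ with innovation law $\mu$, and to $m_*+c_n$ with law $\mu^{(n)}$. Since $\|m_*\|_\infty=o(c_n)$, every estimator errs by at least $c_n/3$ with probability at least $1/3$ in one of the two cases.

(b) Let $h_{k,i}$ be the Haar functions, with values $\pm1$, of the dyadic subintervals of $[0,1]$ of length $2^{-k}$. For independent random signs $\xi_{k,i}$, define

$$p(y)=\frac12\Big\{1+c\sum_{k\ge0}2^{-k/8}\sum_i\xi_{k,i}h_{k,i}(|y|)\Big\},\qquad |y|\le1,$$

with $c$ so small that this density and all its truncations lie between $1/4$ and $3/4$ on $[-1,1]$. Then $H(v)\asymp\|p-p_v\|_2$.

Level $k$ contributes at most $C2^{-k/8}\min\{1,(2^k|v|)^{1/2}\}$ to this norm, so $H(v)\le C|v|^{1/8}$. For $v=2^{-k-1}$, the Cauchy–Schwarz inequality applied to the Haar coefficients of level $k$ gives $H(v)\ge c2^{-k/8}$. Thus, for every choice of signs,

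$$\omega^2(\delta)\asymp\delta^{1/4},\qquad \delta_n\asymp(\ln n/n)^{4s/(s+4)}.$$

Choose $J$ with $2^J\asymp n^2\ln n$, and let $p^{[J]}$ keep only the levels $k<J$. Average the joint density of $n$ innovations over the signs of the remaining levels. The result equals the product density built from $p^{[J]}$ whenever the $|e_t|$ fall in distinct dyadic intervals of length $2^{-J}$. The two laws are therefore within $Cn^22^{-J}=o(1)$ in total variation. Moreover, the squared Hellinger distance between $p^{[J]}$ and its shift by $v$ is at most $C|v|2^{3J/4}$.

As $s>4$, there is an exponent $\alpha$ with

$$\frac{5s}{2(s+1)}<\alpha<\frac{4s}{s+4}.$$

Put $\delta=n^{-\alpha}$, and compare $m=0$ with $m(x)=c\,\delta K_0(x\delta^{-1/s})$. Under $p^{[J]}$, the squared Hellinger distance between the two data laws is at most $Cn\delta^{1+1/s}2^{3J/4}\to0$.

Hence, for any estimator, the two probabilities of an error of at least $c'\delta$ in oscillation have sum at least $1-o(1)$ on average over the signs. By the reverse Fatou lemma, for some fixed choice of signs the larger of the two has upper limit at least $1/2$. Finally, $c'\delta\ge n^\eta\delta_n$ for large $n$ if $0<\eta<4s/(s+4)-\alpha$. ∎
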